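\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[nocompress]{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithmicx,algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\title{Nearly Tight Approximation Bounds for Budgeted Structural Control of Multiplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A multiplex network is cheaper to control when its layers share their actuated nodes. Zheng and Zhang minimize the union of two driver sets under a fixed budget per layer, with driver sets defined by maximum matchings. They ask what happens with more layers, and what a small budget increase can buy. We study both questions under Lin's full criterion for structural controllability, which requires accessibility as well as a matching, with one input per actuated node. For $L$ layers and unit node costs, we give a randomized polynomial-time algorithm that meets every budget exactly and whose union is within a factor $3\sqrt L$ of the optimum. If budgets may be exceeded by a factor $1+\eps$, it comes within $O(\ln L+1/\eps)$ of the same optimum. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this trade-off is best possible up to a logarithmic factor: every efficient algorithm has ratio $\Omega\bigl(\ln L+\min\{\sqrt{L/\ln L},\,1/(\eps\ln(2+1/\eps))\}\bigr)$. The problem is NP-hard already for two layers. With general node costs and exact budgets, the factor $L$ obtained by treating the layers separately is optimal unless $\mathrm P=\mathrm{NP}$. The algorithm rests on a sampling theorem for any two matroids of rank $k$: a sample drawn at $t$ times a fractional common base contains all but $2k/t$ elements, in expectation, of some common base.
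\end{abstract}
}

\begin{document}
\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

Steering a gene network, a brain circuit or an infrastructure system begins with a decision about where to intervene. Each site of intervention has a cost, and the strengths of the interactions are rarely known. Structural controllability \cite{lin,shields} allows the decision to be made from the wiring diagram alone, and the maximum-matching method of Liu, Slotine and Barab\'asi \cite{lsb} made it practical for large networks.

When the same nodes interact through several layers, one site can serve many of them. Menichetti \textit{et al.} \cite{menichetti} study layers that must have identical driver nodes, and P\'osfai \textit{et al.} \cite{posfai} study layers with different timescales. Zheng and Zhang \cite{zz} give each layer its own driver set of a prescribed size, called its \emph{budget}, and minimize the union of these sets. They solve the two-layer case by cross-layer augmenting paths. They leave open the case of more layers, and the trade-off between the budgets and the size of the union.

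The driver sets in \cite{zz} are the unmatched nodes of a matching, which captures one of the two conditions in Lin's theorem. The other is \emph{accessibility}: every node must be reachable from an actuated node. For example, a layer made of disjoint directed cycles has no unmatched node, yet it needs an actuator on every cycle. Accessibility can be ignored when one counts input signals, but not when one counts the nodes that receive them \cite{lb}. It is also what makes budgets matter. Under the matching condition alone, a larger budget never yields a smaller union. Under both conditions, one extra actuator per layer can shrink the union of $L$ layers by a factor arbitrarily close to $L$ (Proposition~\ref{prop:one}).

For one layer, a smallest set satisfying both conditions can be found in polynomial time \cite{pka,olshevsky}, and the conditions have a matroid description \cite{clark}. Recent work treats one layer with actuator failures \cite{wangdong}. For $L$ layers without budgets, Wolsey's greedy algorithm \cite{wolsey} has ratio $O(\ln L)$. Its output controls every layer, but it need not contain a controlling set within the budget of any layer. With budgets, we know of no earlier guarantee better than the factor $L$ obtained by solving the layers separately.

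We determine the approximability of the budgeted problem up to a logarithmic factor. There are three contributions.
\begin{itemize}
\item \textbf{A sampling theorem for matroid intersection.} Sample the elements of two rank-$k$ matroids at $t$ times a fractional common base. In expectation, some common base has at most $2k/t$ elements outside the sample. The bound does not depend on the size of the ground set.
\item \textbf{An algorithm for any number of layers.} With unit costs and exact budgets it has ratio $3\sqrt L$. If budgets may be exceeded by a factor $1+\eps$, it has ratio $O(\ln L+1/\eps)$, for arbitrary costs.
\item \textbf{Nearly matching lower bounds.} Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the better of these two ratios is optimal up to a factor logarithmic in the ratio itself. With general costs and exact budgets, the threshold is exactly $L$ unless $\mathrm P=\mathrm{NP}$.
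\end{itemize}

\section{Preliminaries and Problem Definition}\label{sec:prelim}

This section describes controlling sets in terms of matroids, defines the problem and states the main results. Table~\ref{tab:notation} lists the notation. For a vector $x$ and a set $S$ we write $x(S)=\sum_{v\in S}x_v$. Standard facts about matroids can be found in \cite{schrijver}.

\begin{table}[ht]
\caption{Main Notation.}\label{tab:notation}
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$G_\ell=(V,E_\ell)$ & Layer $\ell\in[L]$, with $N=|V|$.\\
$\kappa_\ell$, $k_\ell$ & Least size of a controlling set; budget.\\
$D_\ell$, $U$ & Controlling set of layer $\ell$; union of these sets.\\
$\OPT$, $\LP$ & Optimum and fractional optimum, exact budgets.\\
$\delta(W)$ & Fewest elements of a common base outside $W$.\\
$Y(W)$, $K(W)$ & Barrier and core of $W$.\\
\bottomrule
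\end{tabular}
\end{table}

\subsection{Foundational Concepts}

A layer is a directed graph $G=(V,E)$, possibly with self-loops. It gives the zero pattern of $A$ in $\dot{\mathbf x}=A\mathbf x+B\mathbf u$. A \emph{source component} is a strongly connected component with no entering edge.

\begin{definition}[Controlling Set]
A set $D\subseteq V$ \textbf{controls} $G$ if the system with one dedicated input at each node of $D$ is structurally controllable.
\end{definition}

By Lin's theorem \cite{lin,shields}, $D$ controls $G$ if and only if both of the following hold.
\begin{itemize}
\item \emph{Matching:} the nodes of $V\setminus D$ can be assigned distinct in-neighbors.
\item \emph{Accessibility:} $D$ meets every source component.
\end{itemize}
Supersets of controlling sets are controlling. Let $\kappa$ be the least size of a controlling set.

\begin{lemma}[Two-Matroid Form]\label{lem:two}
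The controlling sets of $G$ are the common spanning sets of two matroids. For $\kappa\le k\le N$, the controlling sets of size $k$ are the common bases of two matroids of rank $k$. All these matroids have polynomial-time rank functions.
\end{lemma}

\begin{IEEEproof}
The matching condition says that $V\setminus D$ is independent in a transversal matroid, that is, that $D$ spans its dual. Accessibility says that $D$ spans the partition matroid whose rank function counts the source components met. In any matroid of rank at most $k$, the spanning sets of size $k$ are the bases of another matroid, its elongation, with rank function $S\mapsto\min\{|S|,\,\mathrm{rk}(S)+k-\mathrm{rk}(V)\}$.
\end{IEEEproof}

We call the first two matroids the \emph{control matroids} of the layer. By weighted matroid intersection, $\kappa$ and a cheapest controlling set of any given size can be computed in polynomial time.

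\subsection{Problem Formulation}

\begin{problem}[Budgeted Union Control]\label{prob:main}
Given layers $G_1,\dots,G_L$ on $V$, budgets $\kappa_\ell\le k_\ell\le N$ and node costs $c\ge0$, choose for each $\ell$ a set $D_\ell$ of size $k_\ell$ that controls $G_\ell$, so as to minimize the cost of $U=\bigcup_\ell D_\ell$.
\end{problem}

Costs are $1$ unless stated otherwise. The problem of \cite{zz} is the case $L=2$ with accessibility omitted.

\begin{definition}[Approximation with Slack]
An \textbf{$(\eps,\rho)$-approximation} returns controlling sets with $|D_\ell|\le(1+\eps)k_\ell$ for all $\ell$ and $c(U)\le\rho\cdot\OPT$. Here $\OPT$ is the optimum of Problem~\ref{prob:main} with the original budgets.
\end{definition}

Let $P_\ell$ be the convex hull of the incidence vectors of the controlling sets of size $k_\ell$ in $G_\ell$. We use the relaxation
\begin{equation}\label{eq:lp}
\LP=\min\bigl\{c^{\mathsf T}x:\ x\ge x^\ell,\ x^\ell\in P_\ell\ \text{for all }\ell\bigr\}.
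\end{equation}
Linear functions can be optimized over each $P_\ell$ in polynomial time, so the ellipsoid method solves \eqref{eq:lp}. Clearly $\LP\le\OPT$. With unit costs, also $\LP\ge\max_\ell k_\ell$.

\subsection{Main Results}

In the next theorem, the terms with $\eps$ in the denominator are read as $+\infty$ when $\eps=0$.

\begin{theorem}[Budget Trade-off]\label{thm:main}
Let $L\ge2$ and $\eps\ge0$, and let all costs be $1$.
\begin{enumerate}
\item[\textnormal{(i)}] There is an $(\eps,\rho)$-approximation with expected polynomial running time for
\[
\rho=\min\bigl\{3\sqrt L,\ \ 12/\eps+5\ln L+8\bigr\}.
\]
The first bound is attained with exact budgets. The second holds for arbitrary costs as well.
\item[\textnormal{(ii)}] There is an absolute constant $c_0>0$ such that, for all fixed $L$ and $\eps$, no randomized polynomial-time $(\eps,\rho)$-approximation exists for
\[
\rho=c_0\Bigl(\ln L+\min\Bigl\{\sqrt{\tfrac{L}{\ln L}},\ \tfrac1{\eps\ln(2+1/\eps)}\Bigr\}\Bigr),
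\]
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if $k_\ell=\kappa_\ell$ for all $\ell$.
\end{enumerate}
\end{theorem}

The square root depends on the costs being equal.

\begin{theorem}[General Costs]\label{thm:costs}
Choosing a cheapest set in each layer separately is a $(0,L)$-approximation. For all fixed $L\ge2$ and $\xi>0$, a $(0,L-\xi)$-approximation is NP-hard, even with costs in $\{0,1\}$ and $k_\ell=\kappa_\ell$.
\end{theorem}

The same difference appears for two layers.

\begin{theorem}[Duplex Networks]\label{thm:duplex}
Let $L=2$ and let all costs be $1$.
\begin{enumerate}
\item[\textnormal{(i)}] Problem~\ref{prob:main} is NP-hard. So is finding a smallest set that controls both layers, without budgets.
\item[\textnormal{(ii)}] There is a $(0,2-10^{-5})$-approximation with expected polynomial running time.
\end{enumerate}
\end{theorem}

\section{The Barrier Framework}\label{sec:barrier}

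Throughout this section, $M_1$ and $M_2$ are arbitrary matroids of rank $k\ge1$ on $V$ that have a common base. An element that is a loop of either matroid lies in no common base, so we delete all such elements. For $W\subseteq V$ let
\[
\delta(W)=\min\{|B\setminus W|:\ B\text{ a common base}\}.
\]
We attach to $W$ a dual certificate for $\delta(W)$, and show that at most $2k$ elements of $W$ determine it.

\subsection{Definition of a Barrier}

For $w\in\mathbb R^V$ let $\mu_i(w)$ be the least $w$-weight of a base of $M_i$. Call $w$ \emph{closed in $M_i$} if every set $\{v:w_v\le\theta\}$ is a flat of $M_i$. For a base $B$ and $e\notin B$, let $F_i(e)\subseteq B$ be the fundamental circuit of $e$ in $M_i$ with $e$ removed. It is nonempty because there are no loops.

If $w$ is closed in $M_i$ and $B$ is a base of least weight, then
\begin{equation}\label{eq:ext}
w_e=\max_{b\in F_i(e)}w_b\qquad(e\notin B).
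\end{equation}
Indeed, minimality of $B$ gives ``$\ge$'' and closedness gives ``$\le$''. Conversely, extend any vector on $B$ by \eqref{eq:ext}. Then $B$ has least weight, and $\{v:w_v\le\theta\}$ is the closure of $\{b\in B:w_b\le\theta\}$, so $w$ is closed.

\begin{definition}[Split]
Let $\chi$ be the indicator vector of $V\setminus W$. A \textbf{split} for $W$ is a pair $(w^1,w^2)$, with $w^i$ closed in $M_i$, such that
\[
w^1\le0,\quad w^1+w^2\le\chi,\quad \mu_1(w^1)+\mu_2(w^2)=\delta(W).
\]
\end{definition}

\begin{lemma}[Canonical Split]\label{lem:split}
Splits for $W$ exist, and exactly one of them maximizes $\mu_1(w^1)$.
\end{lemma}

\begin{IEEEproof}
Fix a common base $B$ with $\chi(B)=\delta(W)$. Every split satisfies
\[
\delta(W)=\mu_1(w^1)+\mu_2(w^2)\le w^1(B)+w^2(B)\le\chi(B).
\]
Equality holds throughout. Hence $B$ has least $w^i$-weight in $M_i$ for both $i$, and $w^1+w^2=\chi$ on $B$. By \eqref{eq:ext}, the split is determined by the restriction $h$ of $w^1$ to $B$. Moreover, a vector $h\in\mathbb R^B$ comes from a split if and only if $h\le0$ and
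\begin{equation}\label{eq:diff}
h_a-h_b\le\chi_e-\chi_b\quad\bigl(e\notin B,\ a\in F_1(e),\ b\in F_2(e)\bigr).
\end{equation}

Frank's weight-splitting theorem \cite{frank} states that a common base $B$ of least $\chi$-weight admits a decomposition $\chi=u^1+u^2$ in which $B$ is a base of least $u^i$-weight in $M_i$ for both $i$. For $e,a,b$ as in \eqref{eq:diff} this gives $u^1_a+u^2_b\le u^1_e+u^2_e=\chi_e$. So the restriction of $u^1$ to $B$, minus a large constant, is a solution.

Form a digraph on $B$ and one additional vertex, the origin. Put an arc of length $0$ from the origin to each $b\in B$. For each inequality in \eqref{eq:diff}, put an arc from $b$ to $a$ with length $\chi_e-\chi_b$ and \emph{label} $e$. The system is feasible, so there is no negative cycle, and the distances from the origin form its coordinatewise greatest solution. Since $\mu_1(w^1)=h(B)$, this solution is the unique maximizer.
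\end{IEEEproof}

The description in Lemma~\ref{lem:split} does not mention $B$. Thus every optimal $B$ yields the same \emph{canonical split}.

\begin{definition}[Barrier]
The \textbf{barrier} of $W$ is $Y(W)=\{v:w^1_v+w^2_v>0\}$, where $(w^1,w^2)$ is the canonical split for $W$.
\end{definition}

\subsection{Barriers Have Small Cores}

\begin{lemma}[Core Lemma]\label{lem:core}
Let $W\subseteq V$.
\begin{enumerate}
\item[\textnormal{(i)}] $Y(W)$ is disjoint from $W$, and $x(Y(W))\ge\delta(W)$ for every convex combination $x$ of common bases.
\item[\textnormal{(ii)}] There is a \textbf{core} $K(W)\subseteq W$ with $|K(W)|\le2k$ such that $Y(W')=Y(W)$ whenever $K(W)\subseteq W'\subseteq W$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The sum $w^1+w^2$ is at most $0$ on $W$ and at most $1$ everywhere. Hence $Y(W)\cap W=\emptyset$, and every common base $B'$ satisfies
\[
\delta(W)\le w^1(B')+w^2(B')\le|B'\cap Y(W)|.
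\]
Now average over $B'$.

(ii) Take $B$ and the digraph from the proof of Lemma~\ref{lem:split}, and fix a shortest-path tree from the origin. The set $T$ of labels on this tree has at most $k$ elements. Put $K(W)=W\cap(B\cup T)$.

Suppose that $K(W)\subseteq W'\subseteq W$, and let $\chi'$ be the indicator vector of $V\setminus W'$. Then $\chi'\ge\chi$, with equality on $B\cup T$. So $B$ is also optimal for $W'$. In the digraph for $W'$ no arc is shorter than before, and the tree arcs have the same lengths. The distances are therefore unchanged, and by \eqref{eq:ext} so is the canonical split.
\end{IEEEproof}

\subsection{The Sampling Theorem}

A certificate determined by few sampled elements is unlikely to be avoided by the rest of the sample. The first part of the next proof follows the sampling lemma of Clarkson \cite{clarkson} and G\"artner and Welzl \cite{gw}. The second follows the block argument of Bousquet \textit{et al.} \cite{bhmz}.

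\begin{theorem}[Sampling Theorem]\label{thm:sample}
Let $x$ be a convex combination of common bases and let $t>0$. Let $W$ contain each $v$ independently with probability $p_v\ge\min\{1,tx_v\}$. Then, for every $s>0$,
\[
\E\,\delta(W)\le\frac{2k}{t},\qquad \Pr[\delta(W)\ge s]\le16^k e^{-ts/2}.
\]
\end{theorem}

\begin{IEEEproof}
Fix one core for each subset of $V$. Suppose that $v\in W$ and $v\in Y(W-v)$. Then $Y(W-v)\ne Y(W)$, so $v\in K(W)$. The two events supposed are independent, which gives
\[
p_v\Pr[v\in Y(W-v)]\le\Pr[v\in K(W)].
\]
If $v\in Y(W)$, then $v\notin W$ and so $v\in Y(W-v)$. This has probability $0$ when $p_v=1$, and otherwise $x_v\le p_v/t$. In both cases
\[
x_v\Pr[v\in Y(W)]\le\tfrac1t\Pr[v\in K(W)].
\]
Summing over $v$ gives $\E\,\delta(W)\le\E\,x(Y(W))\le2k/t$.

For the tail bound, $\delta$ is nonincreasing, so we may lower each $p_v$ to $1-e^{-tx_v}$. Write $W=W_1\cup\dots\cup W_{4k}$, where each $W_i$ contains each $v$ independently with probability $1-e^{-tx_v/(4k)}$. For $I\subseteq[4k]$ let $W_I=\bigcup_{i\in I}W_i$.

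Some $I$ of size $2k$ has $K(W)\subseteq W_I$, and then $Y(W_I)=Y(W)$. If $\delta(W)\ge s$, then $x(Y(W_I))\ge s$ and the other $2k$ blocks all miss $Y(W_I)$. For fixed $I$, conditioning on $W_I$ shows that this has probability at most $e^{-ts/2}$. There are at most $16^k$ choices of $I$.
\end{IEEEproof}

\section{The Sample-and-Repair Algorithm}\label{sec:alg}

\subsection{Algorithm Description}

All layers use one common sample $W$. Each layer takes a controlling set of the right size with as few nodes outside $W$ as possible. With exact budgets we pay for these nodes. With slack we replace them by nodes of one fixed set $S$.

\begin{algorithmic}[1]
\Require Layers $G_\ell$, budgets $k_\ell$, a rate $t>0$.
\State Solve \eqref{eq:lp} to obtain $x$.
\State Put each $v$ in $W$ independently with probability $\min\{1,tx_v\}$.
\State For each $\ell$, find a controlling set $B_\ell$ of size $k_\ell$ that minimizes $\delta_\ell=|B_\ell\setminus W|$.
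\If{budgets are exact}
  \State \Return $D_\ell=B_\ell$ for all $\ell$.
\EndIf
\State Greedily find a set $S$ that controls all layers.
\State For each $\ell$, add to $B_\ell\cap W$ at most $2\delta_\ell$ nodes of $S$ to obtain a controlling set $D_\ell$.
\State \Return $D_1,\dots,D_L$.
\end{algorithmic}

Step 8 is always possible. The set $B_\ell$ spans both control matroids of the layer, so $B_\ell\cap W$ falls short of full rank by at most $\delta_\ell$ in each. The set $S$ spans both, so it supplies the missing rank. Consequently
\begin{equation}\label{eq:size}
|D_\ell|\le k_\ell+\delta_\ell,\qquad D_\ell\subseteq W\cup S.
\end{equation}

Step 7 uses Wolsey's theorem \cite{wolsey}. Let $f$ be a nondecreasing integer-valued submodular function with $f(\emptyset)=0$ and $f(\{v\})\le b$ for all $v$. Then the greedy algorithm finds a set $S$ with $f(S)=f(V)$ whose cost is at most $1+\ln b$ times the least possible. We take $f$ to be the sum of the rank functions of the $2L$ control matroids. An optimal union spans all of them, so
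\begin{equation}\label{eq:greedy}
c(S)\le(1+\ln(2L))\,\OPT.
\end{equation}

\subsection{Guarantees and Time Complexity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:two} and because $x\ge x^\ell$, Theorem~\ref{thm:sample} applies to each $\delta_\ell$.

\emph{Exact budgets.} With unit costs and $t=\sqrt{2L}$,
\begin{align*}
\E|U|&\le\E|W|+\sum_\ell\E\,\delta_\ell\\
&\le t\cdot\LP+\frac2t\sum_\ell k_\ell\le2\sqrt{2L}\cdot\LP.
\end{align*}
By Markov's inequality, $|U|\le3\sqrt L\cdot\LP$ with probability at least $1-2\sqrt2/3>1/20$.

\emph{Slack $\eps>0$.} Take $t=6/\eps+2\ln(4L)$ and $s=\lfloor\eps k_\ell\rfloor+1$. Since $s\ge\max\{1,\eps k_\ell\}$, we have $ts/2\ge3k_\ell+\ln(4L)$. As $16<e^3$, the tail bound gives $\Pr[\delta_\ell>\eps k_\ell]\le1/(4L)$. Also $c(W)\le2t\cdot\LP$ with probability at least $1/2$.

So with probability at least $1/4$, both $c(W)\le2t\cdot\LP$ and $\delta_\ell\le\eps k_\ell$ for all $\ell$. Then \eqref{eq:size} and \eqref{eq:greedy} give $|D_\ell|\le(1+\eps)k_\ell$ and
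\begin{align*}
c(U)&\le(2t+1+\ln(2L))\,\OPT\\
&\le(12/\eps+5\ln L+8)\,\OPT.
\end{align*}

\emph{Running time.} In both cases the successful event can be checked, and we resample until it occurs. The algorithm solves one linear program, runs the greedy algorithm at most once, and solves an expected $O(L)$ weighted matroid intersection problems.
\end{IEEEproof}

Theorem~\ref{thm:duplex}(ii) uses the Core Lemma in a different way. It is proved in the Supplementary Materials.

\section{Hardness Results and Analysis}\label{sec:hard}

We first describe the networks used in the lower bounds. We then treat explicit examples, general costs and the trade-off, in that order.

\subsection{Description of the Hard Networks}

The first construction shows that one layer can enforce two partitions at once.

\begin{lemma}[Two-Partition Layer]\label{lem:gadget}
Let $r\in V$ be a node, called the root. Let $\cP$ be a family of disjoint nonempty subsets of $V-r$, and $\cQ$ a family of disjoint nonempty subsets of $\bigcup\cP$. For $Q\in\cQ$, let $z_Q$ be distinct nodes outside $\{r\}\cup\bigcup\cP$, called sinks. One can construct a layer on $V$ that is controlled by $D$ if and only if $r\in D$, and $D$ meets every $P\in\cP$ and every $Q\cup\{z_Q\}$.
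\end{lemma}

\begin{IEEEproof}
Make each $P\in\cP$ a directed cycle, and let $v'$ be the predecessor of $v$ on its cycle. For $v\in Q\in\cQ$, add the edge $v'\to z_Q$. Put all remaining nodes on a directed path that starts at $r$.

The source components are $\{r\}$ and the cycles, which gives the first two requirements. Each node after $r$ on the path can be assigned its predecessor. A cycle node $v\notin D$ must be assigned $v'$, its only in-neighbor. So a sink $z_Q\notin D$ has an available in-neighbor exactly when $D$ meets $Q$. Different sinks have disjoint sets of in-neighbors.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:duplex}(i)]
We reduce from three-dimensional matching \cite{gj}, with three classes of size $n$ in which every element lies in some triple. The nodes are the triples, the root and $n$ sinks. In layer~1, let $\cP$ and $\cQ$ group the triples by their first and second coordinates. In layer~2, let $\cP$ group them by their third coordinate, and let $\cQ=\emptyset$.

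A set of at most $n+1$ nodes controls both layers if and only if it consists of the root and a perfect three-dimensional matching. If such a set exists, then $\kappa_1=\kappa_2=n+1$. So for the budgets $k_\ell=\kappa_\ell$, we also have $\OPT\le n+1$ exactly when a perfect matching exists.
\end{IEEEproof}

The second construction encodes constraint satisfaction. A \emph{$g$-partite instance} has disjoint variable sets $X_1,\dots,X_g$, an alphabet $\Sigma$ of size $q$, and $m$ constraints. Constraint $j$ has one variable $u_{ji}\in X_i$ for each $i$, and a nonempty set $C_j\subseteq\Sigma^g$ of allowed words. We call the pair $(j,i)$ an \emph{occurrence} of $u_{ji}$.

Create a \emph{witness node} $(j,\omega)$ for each $j\in[m]$ and $\omega\in C_j$. Create a \emph{bypass node} $o_{j,a}$ for each $j\in[m]$ and $a\in\Sigma$. Put
\[
A^i_{j,a}=\{(j,\omega):\ \omega\in C_j,\ \omega_i=a\}.
\]

\begin{definition}[Chain Layer]\label{def:chain}
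Fix a part $i$. Partition $[m]$ into sequences, called \textbf{chains}, so that the constraints in each chain have the same variable in $X_i$. Each chain $(j_1,\dots,j_d)$ contributes the sets
\begin{align*}
\text{to }\cP:&\quad A^i_{j_s,a}\cup\{o_{j_s,a}\}\quad\text{and}\quad\textstyle\bigcup_b A^i_{j_d,b},\\
\text{to }\cQ:&\quad \{o_{j_s,a}\}\cup A^i_{j_{s+1},a}\quad\text{and}\quad\textstyle\bigcup_b A^i_{j_1,b},
\end{align*}
where $1\le s<d$ and $a\in\Sigma$. The \textbf{chain layer} is the layer given by Lemma~\ref{lem:gadget}. A chain is \textbf{coherent} for a node set $W$ if, for some $a\in\Sigma$, the set $W$ meets $A^i_{j,a}$ for every $j$ in the chain.
\end{definition}

In the networks built from chain layers, all layers share the root and the bypass nodes, and each layer has its own sinks.

\begin{lemma}[Chain Lemma]\label{lem:chain}
Consider a chain layer, and let $k=1+|\cP|$, so that $\kappa\ge k$.
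\begin{enumerate}
\item[\textnormal{(i)}] Give each chain a label $a$, and choose a witness in $A^i_{j,a}$ for each $j$ in the chain. These witnesses, the root and some bypass nodes form a controlling set of size $k$.
\item[\textnormal{(ii)}] If $D$ is a controlling set, then all but at most $|D|-k$ chains are coherent for $D$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) For a chain with label $a$, add $o_{j_s,b}$ for all $s<d$ and $b\ne a$. Every set in $\cP$ or $\cQ$ is then met exactly once.

(ii) A chain of length $d$ contributes $p=q(d-1)+1$ sets to each family. Different chains use disjoint witnesses, bypass nodes and sinks, and $D$ contains at least $p$ nodes of the chain. So for all but at most $|D|-k$ chains it contains exactly $p$.

Consider such a chain. Then $D$ has exactly one node in each of its $\cP$-sets and contains none of its sinks, so $D$ meets each of its $\cQ$-sets. In particular $D$ meets $A^i_{j_1,a}$ for some $a$. If $D$ meets $A^i_{j_s,a}$ and $s<d$, then $o_{j_s,a}\notin D$, so $D$ meets $A^i_{j_{s+1},a}$. By induction the chain is coherent.
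\end{IEEEproof}

\subsection{Results on Explicit Examples}

\begin{proposition}[Value of One Extra Actuator]\label{prop:one}
Under the matching condition alone, raising budgets above their minimum never decreases the optimal union. Under both conditions, raising each budget from $\kappa_\ell$ to $\kappa_\ell+1$ can decrease it by a factor arbitrarily close to $L$.
\end{proposition}

\begin{IEEEproof}
The first claim holds because every spanning set of a matroid contains a base. For the second, take $L$ chain layers with $q=1$, each with one chain of length $d\ge2$ and its own $d$ witnesses. By Lemma~\ref{lem:chain}, $\kappa_\ell=d+1$ and $\OPT=Ld+1$. A layer is also controlled by the $d+2$ nodes consisting of the root, the $d-1$ bypass nodes of the chain, and its first and last witnesses. These sets have a union of size $d+2L$. Let $d\to\infty$.
\end{IEEEproof}

\begin{proposition}[Integrality Gap]\label{prop:gap}
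With unit costs, the worst-case value of $\OPT/\LP$ is $\Theta(\sqrt L)$.
\end{proposition}

\begin{IEEEproof}
The upper bound was proved in Section~\ref{sec:alg}. For the lower bound let $q=\lfloor\sqrt L\rfloor$. Take $q$ parts with one variable each, over $\mathbb Z_q$. For every $b\in\mathbb Z_q^q$ take a constraint that allows the $q$ words $b+(a,\dots,a)$. Use one chain per part. Make $q$ copies of these $q$ layers, each copy with its own witnesses, and repeat a layer to reach $L$ layers. Set $k_\ell=\kappa_\ell$.

Averaging the sets of Lemma~\ref{lem:chain}(i) over the $q$ labels puts weight $1/q$ on each witness. Hence $\LP\le1+qm+qm\le3qm$.

In an integral solution, the chain of part $i$ in a given copy is coherent, with some label $f_i$. At constraint $b$ it uses the witness with $a=f_i-b_i$. For uniform $b$ these $q$ values are independent and uniform, so on average at least $(1-1/e)q$ distinct witnesses are used. Thus $\OPT\ge q^2m/2$.
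\end{IEEEproof}

\subsection{Results for General Costs}

A \emph{projection game} is a biregular bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge from a left vertex $u$ to a right vertex $v$. A labeling $f$ satisfies the edge if $\pi_{uv}(f(u))=f(v)$. For every $\eta>0$ there is an alphabet for which it is NP-hard to distinguish satisfiable games from games in which no labeling satisfies more than an $\eta$ fraction of the edges \cite{almss,raz}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:costs}]
A cheapest set for one layer costs at most $\OPT$, which proves the first claim.

Given a game, form an $L$-partite instance in which each part is a copy of the left side. For each right vertex $v$ and each $L$-tuple $(u_1,\dots,u_L)$ of its neighbors, add a constraint. It allows the words $\omega$ for which all the values $\pi_{u_iv}(\omega_i)$ are equal. Build the $L$ chain layers with one chain per variable, and set $k_\ell=\kappa_\ell$. Witnesses cost $1$ and all other nodes cost $0$.

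Suppose that the game is satisfiable. Then every $C_j$ is nonempty, and Lemma~\ref{lem:chain}(i) shows that each layer has $\kappa=1+|\cP|$. These two properties can be checked in polynomial time, so we reject the game if either fails. All layers can use the same witness for each constraint, so $\OPT\le m$.

Suppose instead that no labeling satisfies more than an $\eta$ fraction of the edges. By Lemma~\ref{lem:chain}(ii), each $D_i$ gives a labeling $f_i$ of the left side. For each constraint, $D_i$ contains a witness with $\omega_i=f_i(u_i)$. If layers $i\ne i'$ use the same such witness, then
\[
\pi_{u_iv}(f_i(u_i))=\pi_{u_{i'}v}(f_{i'}(u_{i'})).
\]
Label the left side by $f_i$, and label each right vertex by projecting $f_{i'}$ from a random neighbor. The expected fraction of satisfied edges equals the fraction of constraints with the displayed equality. That fraction is therefore at most $\eta$. Hence $\OPT\ge(L-L^2\eta)m$, and it suffices to take $\eta<\xi/L^2$.
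\end{IEEEproof}

\subsection{Results for the Trade-off}

With unit costs the bypass nodes count, so the alphabet must be as small as the gap we want. With slack, one extra actuator can bypass a whole chain, so the chains must be short. We obtain the small alphabet from a theorem of Chan, and the short chains by random splitting.

\begin{theorem}[Chan \cite{chan}]\label{thm:chan}
Fix a finite abelian group $\Sigma$, an integer $g\ge3$ and $\eta>0$. Fix a subgroup $C$ of $\Sigma^g$ such that any two coordinates of a uniform element of $C$ are uniform on $\Sigma^2$. For $g$-partite instances whose constraints have the form $C_j=b_j+C$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textbf{Yes:} some assignment satisfies at least a $1-\eta$ fraction of the constraints.
\item \textbf{No:} for every assignment $f$, the word $(f(u_{ji})-b_{ji})_{i\in[g]}$ with $j$ uniform is within total variation distance $\eta$ of uniform on $\Sigma^g$.
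\end{itemize}
\end{theorem}

Chan proves the No case as an arbitrarily small bound on the bias of every nontrivial character. This implies the form above because $|\Sigma|^g$ is fixed. Weights on constraints are removed by rounding and repetition.

\begin{proposition}[Polynomial Lower Bound]\label{prop:poly}
Let $q\ge512$ be a power of two, and put $d=\lceil4\ln q\rceil$ and $g=qd$. Suppose that $L\ge qg$ and $\eps\le1/(8g)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomized polynomial-time $(\eps,q/400)$-approximation, even with unit costs and $k_\ell=\kappa_\ell$.
\end{proposition}

\begin{IEEEproof}
\textbf{Construction.} Since $g\le q^2$, there are $g$ pairwise nonproportional linear forms on $\mathbb F_q^3$. Their values form a subgroup $C\subseteq\mathbb F_q^g$ as in Theorem~\ref{thm:chan}, with $|C|\le q^3$. Take an instance from that theorem with $\eta=1/g$. Repeat every constraint $2d$ times, and let $m$ be the new number of constraints.

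Order the occurrences of each variable uniformly at random, independently for different variables, and cut each order into chains of length $d$. Each variable gets an even number of chains, and there are $gm/d=qm$ chains in all. Build the $g$ chain layers. Make $q$ copies of them, each copy with its own witnesses, and repeat a layer to reach $L$ layers.

Every $A^i_{j,a}$ is nonempty. So by Lemma~\ref{lem:chain}(i) each layer has
\[
\kappa_\ell=1+\tfrac md\bigl(q(d-1)+1\bigr)\le qm.
\]
We set $k_\ell=\kappa_\ell$.

\textbf{Yes case.} Label the chains by the good assignment. Within a copy, a satisfied constraint needs one witness and a violated constraint needs at most $g$. Counting also the root and all bypass nodes,
\begin{equation}\label{eq:yes}
\OPT\le1+qm+q(m+g\eta m)\le4qm.
\end{equation}

\textbf{No case.} We show that, with probability at least $1-2^{-qm}$ over the orders, the following holds in one copy, and hence in all copies.
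\begin{itemize}
\item[$(*)$] For every set $W$ of at most $qm/100$ witnesses, more than $qm/8$ chains are not coherent for $W$.
\end{itemize}

\emph{Step 1: a witness agrees with an assignment in few places.} The number of coordinates in which a uniform word agrees with a fixed word is binomial with mean $d$. By the Chernoff bound, it exceeds $3d$ with probability at most $(e^2/27)^d\le q^{-4}$. So with probability at least $1-1/q$, a uniform word agrees with every word of $C$ in at most $3d$ coordinates. It follows that, for any assignment $f$, all but $(1/q+\eta)m\le2m/q$ constraints $j$ have the property that every $\omega\in C_j$ agrees with $(f(u_{ji}))_i$ in at most $3d$ coordinates.

\emph{Step 2: most variables have no popular label.} Fix $W$ with $|W|\le qm/100$. Say that a label $a$ is \emph{offered} at the occurrence $(j,i)$ if $W$ meets $A^i_{j,a}$. Let $f$ give each variable its most often offered label. By Step~1, the number of occurrences at which the label of $f$ is offered is at most
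\[
3d|W|+2gm/q\le0.04\,gm.
\]
Call a variable \emph{popular} if some label is offered at more than a $0.16$ fraction of its occurrences. Popular variables account for at most a quarter of the $gm$ occurrences. Popularity does not depend on the random orders.

\emph{Step 3: few chains are coherent.} For each variable that is not popular, call the first half of its chains \emph{test chains}. There are at least $3qm/8$ test chains. Reveal their occurrences one at a time. Each is uniform on a set that contains at least half of the occurrences of its variable. So a given label is offered there with conditional probability at most $0.32<1/e$. Given all earlier test chains, a test chain is therefore coherent with probability at most $qe^{-d}\le q^{-3}$.

If $(*)$ fails for $W$, then at least $qm/4$ test chains are coherent. This has probability at most $2^{qm}q^{-3qm/4}$.

\emph{Step 4: union bound.} There are at most $q^3m$ witnesses. The number of sets $W$ is thus at most $(100eq^2)^{qm/100}\le q^{3qm/100}$. So $(*)$ fails with probability at most $(2q^{-0.72})^{qm}\le2^{-qm}$.

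\textbf{Conclusion.} Assume $(*)$, and consider controlling sets with $|D_\ell|\le(1+\eps)k_\ell$. By Lemma~\ref{lem:chain}(ii), at most $g\cdot\eps qm\le qm/8$ chains of a copy are not coherent for $U$. Hence $U$ contains more than $qm/100$ witnesses of each copy, and $|U|>q^2m/100$. In the Yes case, by \eqref{eq:yes}, an $(\eps,q/400)$-approximation returns $|U|\le q^2m/100$. It therefore distinguishes the two cases with bounded error.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $R$ be the minimum in the statement. If $R\ge40\cdot512$, choose a power of two $q$ with $R/80<q\le R/40$. Then $q\ge512$ and $g\le5q\ln q$. From $q\le\sqrt{L/\ln L}/40$ we get $qg\le L$. If $\eps>0$, then $q\le1/\eps$, so $8g\le R\ln q\le1/\eps$. By Proposition~\ref{prop:poly}, the ratio $R/32000$ is not attainable.

For the term $\ln L$ we use a result of Chleb\'{\i}k and Chleb\'{\i}kov\'a \cite{cc}. For large fixed $\Delta$, it is NP-hard to approximate the domination number $\gamma$ of graphs of maximum degree $\Delta$ within $\ln\Delta-O(\ln\ln\Delta)$. Take $\Delta=\lfloor\sqrt{L-1}\rfloor$. Greedy coloring divides the closed neighborhoods into $L\ge\Delta^2+1$ families of disjoint sets. Use each family as $\cP$ in Lemma~\ref{lem:gadget}, with $\cQ=\emptyset$ and budget $1+|\cP|=\kappa$. Then $\OPT=\gamma+1$, and every union of controlling sets consists of the root and a dominating set. So for any $\eps$, an $(\eps,\rho)$-approximation finds a dominating set of size at most $2\rho\gamma$. This forces $\rho=\Omega(\ln L)$ for large $L$.

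No ratio below $1$ is attainable, as identical layers show. This covers bounded $R$ and bounded $L$. The theorem follows because $\ln L+R\le2\max\{\ln L,R\}$.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}

\subsection{Summary of Contributions and Positioning}

Under the complexity assumptions stated above, the best ratio for exact budgets is $L$ with general costs and $L^{1/2+o(1)}$ with unit costs. It falls to $\Theta(\ln L)$ once each budget may be exceeded by a fraction $1/\ln L$.

\textbf{Relation to the matching model.} A source component that cannot be covered by disjoint cycles always contains an unmatched node. If all source components of both layers are of this kind, the matching condition implies accessibility, and the algorithm of \cite{zz} solves the two-layer problem. Theorem~\ref{thm:duplex}(i) shows that this does not extend to all pairs of layers unless $\mathrm P=\mathrm{NP}$.

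\textbf{Relation to earlier sampling results.} Karger \cite{karger} analyzes random sampling in a single matroid. Maehara and Yamaguchi \cite{my} and Quanrud \cite{quanrud} use small dual certificates to obtain nearly optimal common independent sets from few elements. Exact budgets require a full common base, and completing a nearly maximum common independent set can replace most of its elements. The new ingredient here is the core of size $2k$ in Lemma~\ref{lem:core}, which bounds the number of unsampled elements in a full common base.

\textbf{Other borrowed ideas.} Balancing a common sample against individual repairs also produces a square root for directed spanners \cite{berman}. Chain layers adapt the usual variable gadget for three-dimensional matching \cite{gj}. Random degree reduction in hardness proofs is familiar from Trevisan \cite{trevisan}.

\subsection{Implications and Limitations}

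The ratio $3\sqrt L$ uses only the fact that the feasible sets of each layer are the common bases of two matroids. It therefore applies to unions of $L$ bipartite perfect matchings as well. It also applies within the model of \cite{zz}, when one wants a minimum union driver set for each of $L$ duplex networks with few sites overall. Those sets are the smallest common spanning sets of two matroids, and hence the common bases of their elongations.

The bounds in Theorem~\ref{thm:main} do not match exactly. They differ by a factor $O(\sqrt{\ln L})$ at $\eps=0$, and by a factor at most logarithmic in the ratio for other $\eps$. The ratio $3\sqrt L$ improves on $L$ only when $L>9$, and we have not optimized constants. All results concern the worst case, and we report no experiments.

\subsection{Future Work}

By Proposition~\ref{prop:gap}, a ratio $o(\sqrt L)$ for exact budgets would need a stronger lower bound on $\OPT$ than \eqref{eq:lp}. It would be interesting to know whether semidefinite programming provides one. The logarithmic gap in the dependence on $\eps$ remains open, as does the best ratio for two layers with unit costs.

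\appendices
\section{Supplementary Materials}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:duplex}(ii)]
Solve \eqref{eq:lp}. Let $y=\min\{x^1,x^2\}$ coordinatewise, $\sigma=y(V)$ and $k=\max\{k_1,k_2\}$. Then $\LP=k_1+k_2-\sigma\ge k$. If $\sigma\le0.9k$, any feasible pair has $|U|\le\LP+\sigma\le1.9\,\LP$. So assume that $\sigma>0.9k$.

Draw $n=1000k$ independent sample points from the distribution $y/\sigma$. For a set $I\subseteq[n]$ of indices, let $W_I$ be the set of nodes drawn at those indices, and let $Y_\ell(W_I)$ be its barrier in layer $\ell$. For $|I|=2k$, apply Hoeffding's inequality with deviation $0.09$ to the other $998k$ points. Except with probability $e^{-16.1k}$, the fraction of all $n$ points that lie outside $Y_\ell(W_I)$ is at most
\begin{equation}\label{eq:unif}
y\bigl(V\setminus Y_\ell(W_I)\bigr)/\sigma+0.1.
\end{equation}
There are at most $2(500e)^{2k}\le2e^{14.5k}$ pairs $(\ell,I)$. So with probability at least $1/2$ the bound holds for all of them. Assume that it does.

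Let $Z\subseteq[n]$ with $|Z|\ge0.4n$. By Lemma~\ref{lem:core}, the barrier $Y=Y_\ell(W_Z)$ equals $Y_\ell(W_I)$ for some $I\subseteq Z$ of size $2k$, and it misses $W_Z$. So \eqref{eq:unif} gives $y(V\setminus Y)\ge0.3\sigma\ge k/4$. Since $x^\ell\ge y$, in layer $\ell$ we have
\[
\delta(W_Z)\le x^\ell(Y)\le k_\ell-k/4.
\]
Thus we can find a controlling set of size $k_\ell$ that contains at least $k/4$ nodes of $W_Z$.

Treat the two layers separately, starting with all indices unmarked. While the set $Z$ of unmarked indices has size at least $0.4n$, find such a controlling set. For each of its nodes in $W_Z$, mark one unmarked index at which that node was drawn. This produces a list of at most $2401$ sets and marks more than $0.6n$ indices.

Let $a_\ell(v)$ be the number of sets in the list of layer $\ell$ that contain $v$. At least $0.2n$ indices are marked in both layers. Summing over all pairs of sets from the two lists,
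\begin{align*}
\sum_{D_1,D_2}|D_1\cap D_2|&=\sum_v a_1(v)a_2(v)\\
&\ge\sum_v\min\{a_1(v),a_2(v)\}\ge200k.
\end{align*}
Some pair therefore shares at least $200k/2401^2>10^{-5}k$ nodes. Its union has size at most $(2-10^{-5})k\le(2-10^{-5})\LP$.

This bound can be checked. We stop each list at $2401$ sets and repeat the procedure until the bound is met.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~3, pp.~201--208, 1974.

\bibitem{shields} R.~W. Shields and J.~B. Pearson, ``Structural controllability of multiinput linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, no.~2, pp.~203--212, 1976.

\bibitem{lsb} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol.~473, pp.~167--173, 2011.

\bibitem{menichetti} G.~Menichetti, L.~Dall'Asta, and G.~Bianconi, ``Control of multilayer networks,'' \emph{Sci. Rep.}, vol.~6, 20706, 2016.

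\bibitem{posfai} M.~P\'osfai, J.~Gao, S.~P. Cornelius, A.-L. Barab\'asi, and R.~M. D'Souza, ``Controllability of multiplex, multi-time-scale networks,'' \emph{Phys. Rev. E}, vol.~94, 032316, 2016.

\bibitem{zz} H.~Zheng and X.~Zhang, ``Optimized control of duplex networks,'' arXiv:2509.21767, 2025.

\bibitem{lb} Y.-Y. Liu and A.-L. Barab\'asi, ``Control principles of complex systems,'' \emph{Rev. Mod. Phys.}, vol.~88, 035006, 2016.

\bibitem{pka} S.~Pequito, S.~Kar, and A.~P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~2, pp.~303--318, 2016.

\bibitem{olshevsky} A.~Olshevsky, ``Minimum input selection for structural controllability,'' in \emph{Proc. American Control Conference}, 2015.

\bibitem{clark} A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran, ``Input selection for performance and controllability of structured linear descriptor systems,'' \emph{SIAM J. Control Optim.}, vol.~55, no.~1, 2017.

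\bibitem{wangdong} Q.~Wang and D.~Dong, ``Algorithms for robust dedicated actuator placement,'' arXiv:2611.15205, 2026.

\bibitem{wolsey} L.~A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol.~2, no.~4, pp.~385--393, 1982.

\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{frank} A.~Frank, ``A weighted matroid intersection algorithm,'' \emph{J. Algorithms}, vol.~2, no.~4, pp.~328--336, 1981.

\bibitem{clarkson} K.~L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, no.~2, pp.~488--499, 1995.

\bibitem{gw} B.~G\"artner and E.~Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, pp.~569--590, 2001.

\bibitem{bhmz} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy, ``Proper learning, Helly number, and an optimal SVM bound,'' in \emph{Proc. COLT}, 2020.

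\bibitem{gj} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, no.~3, pp.~501--555, 1998.

\bibitem{raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, pp.~763--803, 1998.

\bibitem{chan} S.~O. Chan, ``Approximation resistance from pairwise-independent subgroups,'' \emph{J. ACM}, vol.~63, no.~3, art.~27, 2016.

\bibitem{cc} M.~Chleb\'{\i}k and J.~Chleb\'{\i}kov\'a, ``Approximation hardness of dominating set problems in bounded degree graphs,'' \emph{Inf. Comput.}, vol.~206, no.~11, pp.~1264--1275, 2008.

\bibitem{karger} D.~R. Karger, ``Random sampling and greedy sparsification for matroid optimization problems,'' \emph{Math. Program.}, vol.~82, pp.~41--81, 1998.

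\bibitem{my} T.~Maehara and Y.~Yamaguchi, ``Stochastic packing integer programs with few queries,'' \emph{Math. Program.}, vol.~182, pp.~141--174, 2020.

\bibitem{quanrud} K.~Quanrud, ``Adaptive sparsification for matroid intersection,'' in \emph{Proc. ICALP}, 2024.

\bibitem{berman} P.~Berman, A.~Bhattacharyya, K.~Makarychev, S.~Raskhodnikova, and G.~Yaroslavtsev, ``Approximation algorithms for spanner problems and directed Steiner forest,'' \emph{Inf. Comput.}, vol.~222, pp.~93--107, 2013.

\bibitem{trevisan} L.~Trevisan, ``Non-approximability results for optimization problems on bounded degree instances,'' in \emph{Proc. STOC}, 2001, pp.~453--461.

\end{thebibliography}

\end{document}
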